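\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb A}\newcommand{\B}{\mb B}\newcommand{\I}{\mb I}
\newcommand{\W}{\mb W}\newcommand{\X}{\mb X}\newcommand{\Y}{\mb Y}
\newcommand{\x}{\mb x}\newcommand{\y}{\mb y}\newcommand{\uu}{\mb u}\newcommand{\vv}{\mb v}
\newcommand{\bl}{\boldsymbol l}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\cS}{\mathcal S}\newcommand{\cD}{\mathcal D}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}\newcommand{\reals}{\mathbb R}\newcommand{\eps}{\varepsilon}
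\DeclareMathOperator{\res}{res}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\title{Worst-Case Joint Sparse Recovery up to the Uniqueness Threshold with Polynomially Many Gaussian Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $d$ vectors in $\reals^n$ with a common support of size $s$, each observed through its own independent $m\times n$ Gaussian matrix, when the vectors are chosen by an adversary who knows the matrices. Fix $\eps,\alpha\in(0,1/2)$, and let $m$ be large, $s\le(1-\eps)m$, and $d\ge m^{O(\eps^{-1}\log(1/\eps))}\log n$. We give a randomized polynomial-time algorithm that outputs a list of constant size. With high probability, one member of the list reproduces all but a fraction $\alpha$ of the vectors with error proportional to the known noise level. If there is no noise and every support index is active in more than a fraction $\alpha$ of the vectors, all vectors are recovered exactly as soon as $m\ge2s$, which is the uniqueness threshold. We also show that low-degree polynomial methods need polynomially many vectors. For $n\ge s^2$, such methods cannot detect a common support from substantially fewer than $s^t$ vectors, whereas a polynomial-time test succeeds with $s^t\,\mathrm{polylog}(n)$ vectors. The integer $t$ increases by one each time $m/s$ drops below a term of the explicit sequence $4,\,3,\,9/4,\,2,\,16/9,\dots$
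\end{abstract}

\section{Introduction}

In the generalized multiple measurement vector (GMMV) problem of Heckel and B\"olcskei \cite{HB}, vectors $\x^{(0)},\dots,\x^{(d-1)}\in\reals^n$ vanish outside a common set $\cS$ of cardinality $s$. They are to be recovered from
\begin{equation}
\y^{(i)}=\A^{(i)}\x^{(i)}+\mb e^{(i)},\qquad i=0,\dots,d-1,
\label{eq:model}
\end{equation}
where the matrices $\A^{(i)}\in\reals^{m\times n}$ are known and the $\mb e^{(i)}$ are noise. When all matrices coincide, this is the classical multiple measurement vector (MMV) problem \cite{CH,DE,ER}.

The question behind \cite{HB} is what can be gained by letting the matrices differ. It is answered there for random signals that are independent of the matrices. For worst-case signals, \cite{HB} observes that no gain is possible in general, because the matrices might all be equal. This leaves open what can be achieved in the worst case when the matrices do differ.

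The natural benchmark is exhaustive search. For generic matrices and no noise, it recovers every signal if and only if $m\ge2s$, and the data constrain the support only if $m>s$. With a single Gaussian matrix, the standard efficient algorithms need on the order of $s\log(n/s)$ rows to recover every signal \cite{FR}. We ask whether different matrices allow an efficient algorithm to reach the thresholds $2s$ and $s$ themselves, and how many matrices this takes.

\paragraph*{Contributions}
We show that polynomially many independent Gaussian matrices suffice. For $s\le(1-\eps)m$, a polynomial-time algorithm stably list-decodes all but a small fraction of the vectors, whatever the signals are (Theorem~\ref{thm:main}). For $m\ge2s$, without noise, and provided that no support index is confined to a small fraction of the vectors, it finds the sparsest solution exactly (Corollary~\ref{cor:exact}). Neither condition on $m$ involves $n$. The signals may depend on the matrices and may have any rank and any dynamic range.

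We then show that, for low-degree polynomials, the number of matrices has to be a power of $s$ once $m/s<4$. For the associated detection problem we find this power, and it jumps at an infinite sequence of ratios $m/s$ (Theorem~\ref{thm:stair}). The lower bound is a theorem about polynomials of bounded degree. It is evidence for, but not a proof of, hardness for all efficient algorithms. It also shows that the exponent in Theorem~\ref{thm:main} is optimal for such methods up to a factor $O(\log(1/\eps))$.

The algorithm rests on the following observation. As a function of the selected columns, the least-squares residual is close to a polynomial of constant degree. Averaging over different matrices forces this polynomial to depend essentially on only $O(m)$ columns, and to have small coefficients once a few columns are fixed. Its near-minimizers can then be enumerated by the weak regularity method of Frieze and Kannan \cite{FK}; see also \cite{AKK}. Weak regularity has been used to list-decode expander-based codes \cite{JST,ST}. The polynomial is a non-backtracking expansion of the kind familiar in random matrix theory \cite{FS}, and we control it with a matrix chaos inequality from \cite{BLNH}. The lower bound uses the low-degree framework \cite{Hop,KWB}. It hides the support by matching moments, an idea used in \cite{DKS} and, for spectral measures, in \cite{BMR}.

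\paragraph*{Notation}
Boldface letters are vectors and matrices, $\mb a_l^{(i)}$ is column $l$ of $\A^{(i)}$, and $\A_\cS$ and $\x_\cS$ are restrictions to $\cS$. The Euclidean and spectral norms are both written $\|\cdot\|$. We write $\bar\cS$ for the complement of $\cS$, and $\cZ^{\underline j}$ for the set of $j$-tuples $\bl=(l_1,\dots,l_j)$ of distinct elements of $\cZ$. The orthogonal projector onto the orthogonal complement of the range of $\A^{(i)}_\cD$ is $\bPi^{(i)}_\cD$.

\section{Problem formulation}

Throughout, $n>m$ and all entries of all $\A^{(i)}$ are independent $\mathcal N(0,1/m)$. Almost surely, any $m$ columns of any $\A^{(i)}$ are linearly independent, and we assume that this is so.

The decoder receives the matrices, the $\y^{(i)}$, and noise bounds $\sigma_i\ge0$. An \emph{explanation} of these data is a set $\cS$ with $|\cS|\le(1-\eps)m$, together with vectors $\x^{(i)}$ supported on $\cS$, such that $\|\y^{(i)}-\A^{(i)}\x^{(i)}\|\le\sigma_i$ for all $i$. Explanations need not be unique, so the decoder outputs a list of sets $\cD$ with $|\cD|<m$. Each set determines the least-squares estimates
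\[
\hat\x^{(i)}[\cD]=\arg\min\bigl\{\|\y^{(i)}-\A^{(i)}\x\|:\ \x\text{ supported on }\cD\bigr\}.
\]
Running time is counted in arithmetic operations on real numbers.

For lower bounds we use an easier, noiseless, detection problem. Under the \emph{null law} $P_0$, the $\y^{(i)}$ are independent $\mathcal N(0,\I/m)$ vectors, independent of the matrices. Under a \emph{planted law}, $\cS$ is a uniformly random $s$-set independent of the matrices, and with probability $1-o(1)$ every $\y^{(i)}$ is a nonzero vector in the range of $\A_\cS^{(i)}$. The $\y^{(i)}$ may otherwise depend on the matrices in any way. Under $P_0$, almost surely no $\y^{(i)}$ lies in the span of fewer than $m$ columns. Hence any decoder that recovers some of the vectors exactly also solves the detection problem.

\section{Review of worst-case recovery results}

For a common matrix in general position and signals of rank $r$, uniqueness holds for all such signals if and only if $m\ge2s-r+1$ \cite{CH,DE}. MUSIC attains this bound efficiently when $r=s$ \cite{DE,LBJ}. It uses the fact that all measurements lie in one $s$-dimensional subspace, which is false when the matrices differ. The worst-case GMMV guarantee in \cite[Prop.~1]{HB} is derived from block-sparse recovery \cite{EKB}. As explained there, it is no better than treating the $d$ problems separately.

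With different Gaussian matrices, Baron et al.\ \cite{BDWSB} showed that correlating and thresholding identifies the support as $d\to\infty$, even for very small $m$. Sample complexities are given in \cite{RMT1,RMT2}, and bounds for exhaustive search in \cite{PYL}. Like the main results of \cite{HB,ER}, these results concern signals that do not depend on the matrices. The independence matters: the proof of Theorem~\ref{thm:stair} shows that for $m/s<4$ an adversary can make the correlations between the measurements and the columns look like noise.

For a single vector, Prony's method works at $m=2s$, but it requires a Vandermonde matrix and is not uniformly stable \cite{FR}. Interleaving takes such codes beyond half their distance when the errors are random \cite{BKY}. For general matrices, the known polynomial-time least-squares guarantees inflate the support by a factor of the order of the restricted condition number \cite{AS}, and this is essentially necessary under a small-set expansion hypothesis \cite{LMW}. We know of no earlier efficient algorithm for Gaussian matrices that approaches $m=2s$, or list-decodes near $m=s$, for worst-case signals with $s\ll n$.

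\section{Main results}

\subsection{Recovery}

\begin{theorem}\label{thm:main}
Let $\eps,\alpha\in(0,1/2)$. There are $\kappa=O(\eps^{-1}\log(1/\eps))$, depending only on $\eps$, constants $L,m_0$, depending only on $\eps$ and $\alpha$, and a randomized algorithm with the following properties. It runs in time polynomial in $n$ and $d$, for fixed $\eps$ and $\alpha$, and outputs at most $L$ sets. If $m\ge m_0$ and
\[
d\ge m^{\kappa}\log n,
\]
then with probability at least $1-\exp(-d/m^\kappa)$ the matrices are such that the following holds for all data and all explanations. With probability at least $1-e^{-\eps m/63}$ over the choices made by the algorithm, the list contains a set $\cD$ for which
\begin{equation}
\|\hat\x^{(i)}[\cD]-\x^{(i)}\|\le C\eps^{-7}\sigma_i
\label{eq:stable}
\end{equation}
for all but at most $\alpha d$ indices $i$. Here $C$ is an absolute constant.
\end{theorem}

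\begin{corollary}\label{cor:exact}
In Theorem~\ref{thm:main}, let all $\sigma_i=0$, and suppose that each $l\in\cS$ satisfies $x_l^{(i)}\ne0$ for more than $\alpha d$ indices $i$. Then, with the same probabilities, some listed set has $\hat\x^{(i)}[\cD]=\x^{(i)}$ for every $i$. If also $m\ge2s$, the sparsest listed solution of \eqref{eq:model} is the true one. In this case one may take $\eps=1/3$, so that $\kappa$ is an absolute constant.
\end{corollary}

\begin{proof}
Each $l\in\cS$ is nonzero in some exactly recovered vector, so $\cS\subseteq\cD$. All $\A_\cD^{(i)}$ are injective, which gives the first claim. For $m\ge2s$, a vector has at most one $s$-sparse representation.
\end{proof}

\paragraph*{The thresholds}
If $s\le m<2s$, then for disjoint $s$-sets $\cS,\cS'$ each $\A^{(i)}$ has a null vector with support exactly $\cS\cup\cS'$. A list is therefore necessary, even for signals that are nonzero on all of $\cS$. If $m\le s$, every $s$-set explains all data. The exceptional indices in \eqref{eq:stable} exclude instances in which only one of the vectors is nonzero, for which the other matrices are of no use.

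\paragraph*{Comparison with a common matrix}
With a common Gaussian matrix and identical signals, the problem is that for $d=1$. If $m/s$ is bounded and $s,n/s\to\infty$, no decoder can then satisfy \eqref{eq:stable} with a bounded list. Indeed, there are $e^{\omega(m)}$ sparse unit vectors at mutual distance at least $1/2$, and most are mapped into the ball of radius $2$. By comparing volumes, unboundedly many of their images lie within $o(1)$ of one point.

\subsection{The number of measurement vectors}

Exhaustive search detects a common support from a single vector. Low-degree methods behave very differently. For $t\ge1$, let
\[
\rho_t=\Bigl(\frac{t+1}{t+3}\Bigr)^2\quad(t\text{ odd}),\qquad
\rho_t=\frac{t}{t+4}\quad(t\text{ even}).
\]
This sequence increases to $1$, and its reciprocals are $4,3,9/4,2,16/9,5/3,\dots$

\begin{theorem}\label{thm:stair}
Fix $t\ge1$ and $\rho\in(0,1)$. Let $m\to\infty$ with $s/m\to\rho$ and $n\ge s^2$. There are $c,C>0$, depending only on $t$ and $\rho$, such that the following holds.

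(a) If $\rho>\rho_t$ and $d\nu^{t+1}\le cs^t$ for an integer $\nu\ge1$, there is a planted law $P_1$ such that every polynomial $f$ of degree at most $\nu$ in the entries of the $\A^{(i)}$ and $\y^{(i)}$ satisfies
\[
(\E_{P_1}f-\E_{P_0}f)^2\le C\,\frac{d\nu^{t+1}}{s^t}\,\Var_{P_0}f.
\]
With probability $1-o(1)$, all the planted signals are nonzero on all of $\cS$.

(b) If $\rho<\rho_t$ and $d\ge Cs^{t-1}(\log n)^{t+2}$, a polynomial-time test distinguishes $P_0$ from every planted law with error probability $o(1)$.
\end{theorem}

For $\rho_t<\rho<\rho_{t+1}$, $n$ polynomial in $s$, and polylogarithmic degree $\nu$, the two parts match up to logarithmic factors:
\[
\begin{array}{c|ccccc}
m/s&(4,\infty)&(3,4)&(9/4,3)&(2,9/4)&(16/9,2)\\\hline
d&1&s&s^2&s^3&s^4
\end{array}
\]
At $m/s=1+\eps$, part (a) applies to every even $t<4/\eps$. Up to a factor $O(\log(1/\eps))$, this is the exponent in Theorem~\ref{thm:main}. We have not determined the exact exponent for recovery, as opposed to detection. The constants in Theorem~\ref{thm:main} are very large, and the algorithm is not meant to be practical.

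\section{Recovery conditions and the algorithm}

We first prove Theorem~\ref{thm:main} for any matrices that satisfy three conditions, each of which is an average over $i$. Section~\ref{sec:gauss} verifies the conditions for Gaussian matrices.

\subsection{The conditions}

Put
\[
\gamma=\frac1{\lceil20/\eps\rceil},\qquad
\beta=\frac{\gamma\eps^2}{2\cdot10^4},\qquad
\delta=\frac{\beta\gamma\eps^2}{3\cdot10^4}.
\]
Let $K$ be the least positive integer with $(2/\eps)(K+1)(1-\eps/2)^{K/2}\le\delta/2$. Then $\delta=\Theta(\eps^6)$ and $K=O(\eps^{-1}\log(1/\eps))$. Constants in this section depend only on $\eps$ and $\alpha$. The number $\tau>0$ is chosen sufficiently small after all other constants, and then $m$ is taken sufficiently large.

Call a set \emph{admissible} if it has at most $(1-\eps/2)m$ elements. Given an admissible $\cD$, let $M=m-|\cD|$, and for $l\notin\cD$ let
\[
\uu^{(i)}_l=\frac{\bPi^{(i)}_\cD\mb a^{(i)}_l}{\|\bPi^{(i)}_\cD\mb a^{(i)}_l\|},\qquad
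\X^{(i)}_l=\uu^{(i)}_l(\uu^{(i)}_l)^T-\frac1M\bPi^{(i)}_\cD .
\]
Note that $\|\X_l^{(i)}\|\le1$. For an array $\Psi$ on $\bar\cD^{\underline j}$ define
\[
\mb H^{(i)}(\Psi)=\sum_{\bl}\Psi(\bl)\,\X^{(i)}_{l_1}\cdots\X^{(i)}_{l_j}.
\]
For $\cZ\subseteq\bar\cD$, let $\B^{(i)}_j(\cZ)$ be this matrix when $\Psi$ is the indicator of $\cZ^{\underline j}$, let $\B_0^{(i)}=\bPi_\cD^{(i)}$, and let
\[
\mb Q^{(i)}(\cZ)=\sum_{j=0}^K(-1)^j\B^{(i)}_j(\cZ),\qquad\rho_\cZ=\frac{|\cZ|}{M}.
\]
If $\cD\cup\cZ$ is admissible, then $1-\rho_\cZ\ge\eps/2$.

An \emph{$r$-fiber} is the set of $j$-tuples obtained by fixing the entries in some $j-r$ positions. The array $\Psi$ is \emph{tame} if $\sum|\Psi|\le m^r$ over every $r$-fiber, for $0\le r\le j$. Let $\omega(\Psi)^2$ be the maximum of $m^{-r}\sum\Psi^2$ over all $r$-fibers with $r\in\{j-1,j\}$. A tame array satisfies $\omega(\Psi)^2\le\max|\Psi|$.

The conditions are the following, with $C_0$ depending only on $\eps$.
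\begin{itemize}
\item[(C1)] For every admissible $\cU$, all but at most $\tau d$ indices $i$ are \emph{good for $\cU$}, meaning that the singular values of $\A^{(i)}_\cU$ lie in $[\eps/8,3]$.
\item[(C2)] For all disjoint $\cD,\cZ$ with admissible union,
\[
\frac1d\sum_i\Bigl(\Bigl\|\mb Q^{(i)}(\cZ)-\frac{\bPi^{(i)}_{\cD\cup\cZ}}{1-\rho_\cZ}\Bigr\|-\delta\Bigr)_+\le\tau.
\]
\item[(C3)] For every admissible $\cD$, every $1\le j\le K$, and every tame $\Psi$,
\[
\frac1d\sum_i\|\mb H^{(i)}(\Psi)\|\le C_0\,\omega(\Psi)+\tau.
\]
\end{itemize}
We will often use that, if $i$ is good for $\cU\supseteq\cD$ and $\mb w$ is supported on $\cU$, then
\begin{equation}
\|\bPi^{(i)}_\cD\A^{(i)}\mb w\|\ge(\eps/8)\|\mb w_{\cU\setminus\cD}\|.
\label{eq:lower}
\end{equation}
This holds because the projection only changes the coefficients on $\cD$.

\subsection{Capturing most of the residual}

The following is the weak regularity lemma of \cite{FK}. We include a proof that gives a deterministic algorithm.

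\begin{lemma}\label{lem:reg}
Given $a:\cV^r\to[-1,1]$ and $\theta\in(0,1)$, one can compute, in time polynomial in $|\cV|$ for fixed $r$ and $\theta$, a partition of $\cV$ into a number of parts bounded in terms of $r$ and $\theta$, with the following property. If $\bar a$ is obtained by averaging $a$ over each product of parts, then $|\sum_{\cZ^r}(a-\bar a)|\le2\theta|\cV|^r$ for every $\cZ\subseteq\cV$.
\end{lemma}

\begin{proof}
Start with the trivial partition, and let $b=(a-\bar a)/2$. For $f_p:\cV\to[-1,1]$, write $\langle f_1,\dots,f_r\rangle$ for the mean of $b(\bl)\prod_pf_p(l_p)$. If the conclusion fails, some such mean exceeds $\theta$ in modulus.

Let $h(l_1)$ be the mean of $b(\bl)\prod_{p\ge2}f_p(l_p)$ over $l_2,\dots,l_r$. The mean of $h^2$ exceeds $\theta^2$, and $h$ is an average of the slices $b(\cdot,l_2,\dots,l_r)$ with weights in $[-1,1]$. So $f_1$ can be replaced by a slice while keeping $|\langle f_1,\dots,f_r\rangle|>\theta^2$. Do the same in each position, and decompose the slices into level sets. This gives level sets of slices whose indicators satisfy $|\langle f_1,\dots,f_r\rangle|>\theta'=2^{-r}\theta^{2^r}$.

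Such sets can be searched for exhaustively. When they are found, refine the partition by them. This increases the mean of $\bar a^2$ by at least $\theta'^2$, so it happens at most $\theta'^{-2}$ times.
\end{proof}

For an admissible $\cD$, define the active indices and their normalized residuals by
\[
\cI=\{i:\|\bPi^{(i)}_\cD\y^{(i)}\|>\sigma_i/\delta\},\qquad
\vv_i=\frac{\bPi^{(i)}_\cD\y^{(i)}}{\|\bPi^{(i)}_\cD\y^{(i)}\|}.
\]
For $\cZ\subseteq\bar\cD$, let $\res(\cZ)=|\cI|^{-1}\sum_{i\in\cI}\|\bPi^{(i)}_{\cD\cup\cZ}\vv_i\|^2$. Given an explanation, put $\bxi_i=\x^{(i)}/\|\bPi^{(i)}_\cD\y^{(i)}\|$. Then
\begin{equation}
\|\vv_i-\bPi_\cD^{(i)}\A^{(i)}\bxi_i\|\le\delta,\qquad i\in\cI.
\label{eq:noise}
\end{equation}

\begin{proposition}\label{prop:step}
Assume (C1)--(C3), let $\cD$ be admissible, and suppose that $|\cI|\ge\alpha d/2$. In deterministic polynomial time one can compute a list of at most $L_0(\eps,\alpha)$ subsets of $\bar\cD$ with the following property. For every explanation with $|\cD\setminus\cS|\le\eps m/4$, some listed $\cZ$ satisfies
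\begin{equation}
\res(\cZ)\le\beta,\qquad|\cZ\setminus\cS|\le\gamma|\cZ|+\gamma^2m.
\label{eq:promise}
\end{equation}
\end{proposition}

\begin{proof}
For tuples $\bl\in\bar\cD^{\underline j}$, $1\le j\le K$, compute
\begin{equation}
\Phi(\bl)=\frac1{|\cI|}\sum_{i\in\cI}\vv_i^T\X^{(i)}_{l_1}\cdots\X^{(i)}_{l_j}\vv_i,
\label{eq:Phi}
\end{equation}
and let $F(\cZ)=1+\sum_{j=1}^K(-1)^j\sum_{\bl\in\cZ^{\underline j}}\Phi(\bl)$. This is the average of $\vv_i^T\mb Q^{(i)}(\cZ)\vv_i$ over $\cI$. So (C2) gives
\begin{equation}
\Bigl|F(\cZ)-\frac{\res(\cZ)}{1-\rho_\cZ}\Bigr|\le2\delta\qquad\text{if }\cD\cup\cZ\text{ is admissible.}
\label{eq:Fres}
\end{equation}
Applying (C3) to $\mathrm{sign}(\Phi)|\Psi|$ gives, for every tame $\Psi$,
\begin{equation}
\sum_{\bl}|\Phi(\bl)\Psi(\bl)|\le\frac2\alpha\bigl(C_0\omega(\Psi)+\tau\bigr).
\label{eq:key}
\end{equation}

\emph{Step 1: reduction to $O(m)$ columns.}
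Choose an integer $t_0$ with $(2/\alpha)(C_0\sqrt{2/t_0}+\tau)<\delta/(2K)$. Start with $\cR=\emptyset$. For each $j\le K$ consider the linear program
\[
\text{maximize }\sum_{\bl\notin\cR^{\underline j}}|\Phi(\bl)|\Psi(\bl)
\]
over tame $\Psi\ge0$ and vectors $\mb c\ge0$ with $\sum_lc_l\le m$ and $\Psi(\bl)\le c_{l_p}$ for all $\bl$ and $p$. To make this program rational, round each $|\Phi(\bl)|$ up to a multiple of a fixed rational number between $\delta m^{-j}/(4K)$ and $\delta m^{-j}/(2K)$. This changes the objective by at most $\delta/(2K)$. As long as one of the programs has value above $\delta/K$, add $\{l:c_l>1/t_0\}$ to $\cR$, where $\mb c$ belongs to an optimal solution.

No $j$ triggers $t_0$ updates. Otherwise, let $\Psi_1,\dots,\Psi_{t_0}$ be the optimal arrays, each set to zero on the tuples from the $\cR$ then current. If one of them exceeds $1/t_0$ at $\bl$, all entries of $\bl$ enter $\cR$, and the later arrays vanish at $\bl$. Their average $\bar\Psi$ is therefore tame with entries at most $2/t_0$. But $\sum|\Phi|\bar\Psi>\delta/(2K)$, which contradicts \eqref{eq:key}.

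Thus the process ends with $|\cR|\le C_1m$, where $C_1=Kt_0^2$. For $|\cZ|\le m$, the indicators of $\cZ^{\underline j}$ and $\cZ$ are feasible. Hence
\begin{equation}
|F(\cZ)-F(\cZ\cap\cR)|\le\delta\qquad\text{for }|\cZ|\le m.
\label{eq:junta}
\end{equation}

\emph{Step 2: removal of large coefficients.}
The \emph{mass} of a set $\cE\subseteq\cR^{\underline j}$ is $\sum_\cE|\Phi|$. Its \emph{degree} is the largest number of its tuples that contain a common index. The indicator of $\cE$, divided by $C_1^j$, is tame, and $|\cE|\le C_1m\deg\cE$. By \eqref{eq:key},
\[
\mathrm{mass}(\cE)\le C_2\bigl((\deg\cE/m^{j-1})^{1/2}+\tau\bigr).
\]
So the total mass of all tuples from $\cR$ is at most a constant $C_3$. Moreover, there is a constant $\eta\in(0,1)$ such that
\begin{equation}
\deg\cE\le\eta m^{j-1}\quad\Longrightarrow\quad\mathrm{mass}(\cE)\le\delta/(2K).
\label{eq:degree}
\end{equation}

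Let $\Lambda$ be a large constant. Call $\bl\in\cR^{\underline j}$ \emph{large} if $|\Phi(\bl)|>\Lambda m^{-j}$. There are at most $C_3m^j/\Lambda$ large $j$-tuples. Let $\cT$ consist of the indices that lie in more than $\eta m^{j-1}$ large $j$-tuples for some $j$. Then $|\cT|\le K^2C_3m/(\eta\Lambda)$, which is at most $\gamma^2m$ for large $\Lambda$. Let $\cE_j$ be the set of large $j$-tuples that avoid $\cT$. Its degree is at most $\eta m^{j-1}$.

Next, call a nonempty $\cJ\subseteq\cR\setminus\cT$ \emph{heavy} if the tuples that meet $\cT$ and whose entries outside $\cT$ form exactly $\cJ$ have total mass above $\Lambda m^{-|\cJ|}$. There are at most $C_3m^r/\Lambda$ heavy sets of size $r$. Let $\cE_j'$ be the set of $j$-tuples that meet $\cT$ and whose entries outside $\cT$ form a heavy set. An index outside $\cT$ lies in at most $j^2|\cT|(C_1m)^{j-2}$ of these tuples. An index in $\cT$ lies in at most
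\[
\sum_{r=1}^{j-1}\frac{C_3m^r}{\Lambda}\,m^{j-1-r}\,j!
\]
of them. For large $\Lambda$, both numbers are at most $\eta m^{j-1}$.

For $\cZ\subseteq\cR\setminus\cT$, let $g(\cZ)$ be $F(\cT\cup\cZ)$ with all tuples in the $\cE_j$ and $\cE'_j$ omitted. By \eqref{eq:degree}, $|g(\cZ)-F(\cT\cup\cZ)|\le\delta$. Grouping tuples by their entries outside $\cT$ gives
\[
g(\cZ)=g(\emptyset)+\sum_{\cJ\subseteq\cZ,\ 1\le|\cJ|\le K}\phi(\cJ),\qquad
|\phi(\cJ)|\le(K!+1)\Lambda m^{-|\cJ|}.
\]

\emph{Step 3: the list.}
For each $r\le K$, write the terms with $|\cJ|=r$ as $(K!+1)\Lambda m^{-r}\sum_{\cZ^r}a_r$ with $|a_r|\le1$. Apply Lemma~\ref{lem:reg} to each $a_r$ with a small constant $\theta$, and take the common refinement. Since $|\cR|\le C_1m$, this yields a partition of $\cR\setminus\cT$ into a bounded number of parts such that $|g(\cZ)-g(\cZ')|\le\delta$ whenever $\cZ$ and $\cZ'$ have the same number of elements in each part. For such sets,
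\begin{equation}
|F(\cT\cup\cZ)-F(\cT\cup\cZ')|\le3\delta.
\label{eq:equiv}
\end{equation}
The list consists of all unions of $\cT$ with a collection of parts.

\emph{Step 4: one listed set satisfies \eqref{eq:promise}.}
Fix the explanation and put $\cS'=\cS\setminus\cD$. Let $\cI_0$ be the set of $i\in\cI$ that are good for $\cD\cup\cS$. By \eqref{eq:lower} and \eqref{eq:noise}, $\|(\bxi_i)_{\cS'}\|\le16/\eps$ on $\cI_0$. For $\cJ\subseteq\cS'$ define
\[
w(\cJ)=\frac1{|\cI|}\sum_{i\in\cI_0}\|(\bxi_i)_\cJ\|^2 .
\]
For $i\in\cI_0$ we have $\|\bPi^{(i)}_{\cD\cup\cZ}\vv_i\|\le3\|(\bxi_i)_{\cS'\setminus\cZ}\|+\delta$. If $i$ is also good for $\cD\cup\cS\cup\cZ$, then $(\eps/8)\|(\bxi_i)_{\cS'\setminus\cZ}\|\le\|\bPi^{(i)}_{\cD\cup\cZ}\vv_i\|+\delta$. Square and average these bounds. By (C1), each goodness requirement excludes at most a fraction $2\tau/\alpha$ of $\cI$. We obtain
\begin{align}
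\res(\cZ)&\le18\,w(\cS'\setminus\cZ)+\delta,\label{eq:up}\\
w(\cS'\setminus\cZ)&\le128\,\eps^{-2}(\res(\cZ)+\delta)\qquad\text{if }\cD\cup\cS\cup\cZ\text{ is admissible.}\label{eq:down}
\end{align}

By \eqref{eq:noise}, $\res(\cS'\cup\cT)\le\delta^2$, so \eqref{eq:Fres} gives $F(\cS'\cup\cT)\le3\delta$. With $\cZ_0=(\cS\cap\cR)\setminus\cT$, \eqref{eq:junta} then gives $F(\cT\cup\cZ_0)\le4\delta$.

Call a part $\cV$ \emph{pure} if $|\cV\setminus\cS|\le\gamma|\cV|$. For each impure part, split $\cV\cap\cS$ into $1/\gamma$ pieces, possibly empty, of size at most $\lceil\gamma|\cV\cap\cS|\rceil\le|\cV\setminus\cS|$. For $1\le b\le1/\gamma$, let $\cJ_b$ be the union of the $b$th pieces. Since the number of parts is bounded, $|\cJ_b|\le2\gamma m$. Form $\cZ_b$ from $\cZ_0$ by replacing the elements of $\cJ_b$ by equally many elements outside $\cS$ from the same parts.

The set $\cD\cup\cS\cup\cT\cup\cZ_b$ has at most $(1-\eps+\eps/4+3\gamma)m$ elements, so it is admissible. By \eqref{eq:equiv} and \eqref{eq:Fres}, $\res(\cT\cup\cZ_b)\le9\delta$. The set $\cT\cup\cZ_b$ misses $\cJ_b$ and $\cS'\setminus\cR$, so \eqref{eq:down} gives
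\[
w\bigl(\cJ_b\cup(\cS'\setminus\cR)\bigr)\le1280\,\delta/\eps^2.
\]
Let $\cZ$ be the union of $\cT$ and the pure parts. Summing over $b$ gives $w(\cS'\setminus\cZ)\le1280\,\delta/(\gamma\eps^2)$. By \eqref{eq:up}, $\res(\cZ)\le\beta$. The second inequality in \eqref{eq:promise} follows from purity and $|\cT|\le\gamma^2m$.
\end{proof}

\subsection{The algorithm}

Proposition~\ref{prop:step} reduces the residual by a constant factor. To handle an arbitrary dynamic range we must apply it repeatedly, while limiting both the branching and the number of wrong indices. Starting from $\cD=\emptyset$, the algorithm processes a set $\cD$ as follows.
\begin{enumerate}
\item If $\cD$ is not admissible, discard it. Otherwise, if $|\cI|<\alpha d/2$, output $\cD$ and end this branch.
\item Compute the list of Proposition~\ref{prop:step} and keep the sets with $\res(\cZ)\le\beta$. These are nonempty, since $\res(\emptyset)=1$.
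\item If some kept set has $|\cZ|\le\gamma m$, choose one such set. Draw $i\in\cI$ uniformly, and let $\mb z$ minimize $\|\vv_i-\bPi_\cD^{(i)}\A^{(i)}\mb z\|$ among vectors supported on $\cZ$. Draw $l\in\cZ$ with probability $z_l^2/\|\mb z\|^2$, or arbitrarily if $\mb z=\mb 0$. Process $\cD\cup\{l\}$.
\item If there is no such set, process $\cD\cup\cZ$ for every kept $\cZ$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming (C1)--(C3)]
Every step enlarges $\cD$. Only step 4 branches, and it adds more than $\gamma m$ indices. The search tree thus has depth at most $m$ and at most $L=L_0^{1/\gamma+1}$ leaves. This gives the bounds on list size and running time.

Fix an explanation and suppose that $|\cD\setminus\cS|\le\eps m/4$. We claim that step 3 draws an index outside $\cS$ with probability at most $\gamma$. The set $\cD\cup\cS\cup\cZ$ is admissible. Let $i$ be good for it, and put $r_i=\|\bPi^{(i)}_{\cD\cup\cZ}\vv_i\|$. Applying \eqref{eq:lower} to $\mb z-\bxi_i$ gives $\|\mb z_{\cZ\setminus\cS}\|\le(8/\eps)(r_i+\delta)$. If $r_i\le1/2$, then also $\|\mb z\|\ge1/6$. So the conditional probability of a wrong index is at most $(48/\eps)^2(r_i+\delta)^2$, a bound that is trivial for $r_i>1/2$. Averaging over $i$ gives at most
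\[
2(48/\eps)^2(\beta+\delta^2)+2\tau/\alpha\le\gamma,
\]
as claimed.

Follow the path that, in step 4, always takes the set satisfying \eqref{eq:promise}. Stop at an output, or as soon as $|\cD\setminus\cS|>\eps m/4$. A set taken in step 4 has $|\cZ|>\gamma m$, and hence $|\cZ\setminus\cS|\le2\gamma|\cZ|$. Step 3 occurs at most $m$ times. By the Chernoff bound, it adds at most $2\gamma m$ wrong indices, except with probability $e^{-\gamma m/3}\le e^{-\eps m/63}$. Outside that event, every set on the path satisfies
\[
|\cD\setminus\cS|\le2\gamma m+2\gamma|\cD|\le4\gamma m+2\gamma|\cD\setminus\cS|,
\]
so $|\cD\setminus\cS|\le5\gamma m\le\eps m/4$. In particular $\cD\cup\cS$ stays admissible, and the path ends at an output $\cD$.

For this $\cD$, all but at most $\alpha d/2+\tau d\le\alpha d$ indices lie outside $\cI$ and are good for $\cD\cup\cS$. For these,
\[
(\eps/8)\|\hat\x^{(i)}[\cD]-\x^{(i)}\|\le\|\bPi_\cD^{(i)}\y^{(i)}\|+\sigma_i\le(1+1/\delta)\sigma_i .
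\]
This proves \eqref{eq:stable}.
\end{proof}

\section{Gaussian matrices satisfy the conditions}\label{sec:gauss}

Fix $i$ and $\cD$ and condition on $\A^{(i)}_\cD$. The $\uu_l$ are then independent and uniform on the unit sphere of a space that we identify with $\reals^M$. We drop the index $i$.

We use two standard tools. First, the singular values of an $M\times r$ matrix with independent $\mathcal N(0,1/M)$ entries, $r\le M$, lie within $\sqrt{r/M}+u$ of $1$, except with probability $2e^{-Mu^2/2}$ \cite{DS}. Second, if each index receives an independent uniform color in $\{1,\dots,j\}$, then
\begin{equation}
\mb H(\Psi)=j^j\,\E_{\mathrm{col}}\,\mb H(\Psi^{\mathrm{col}}),
\label{eq:color}
\end{equation}
where $\Psi^{\mathrm{col}}$ is $\Psi$ restricted to the tuples in which $l_p$ has color $p$ for every $p$.

\subsection{The polynomial approximation}

For $0\le\rho\le1$ define
\begin{equation}
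p_0=1,\qquad p_1(\lambda)=\lambda-\rho,\qquad p_{j+1}=(\lambda-1-\rho)p_j-\rho p_{j-1}.
\label{eq:rec}
\end{equation}

\begin{lemma}\label{lem:poly}
Let $\rho=|\cZ|/M\le1$ and $\W=\sum_{l\in\cZ}\uu_l\uu_l^T$. For fixed $j$, $\E\|\B_j(\cZ)-p_j(\W)\|\to0$ as $M\to\infty$, uniformly in $\rho$.
\end{lemma}

\begin{proof}
Write $\uu_l=\mb g_l/\|\mb g_l\|$ with $\mb g_l$ standard Gaussian. Then $\W$ is the conditional expectation of $M^{-1}\sum\mb g_l\mb g_l^T$ given the $\uu_l$, so every moment of $\|\W\|$ is bounded. By \eqref{eq:color}, $\|\B_j\|\le j^j(\|\W\|+1)^j$. It therefore suffices to prove convergence in probability.

We have $\B_1=\W-\rho\I$ and $\X_l^2=(1-2/M)\X_l+(M-1)M^{-2}\I$. Multiply $\B_j$ on the left by $\sum_l\X_l$, and distinguish where the new index already occurs:
\[
(\W-\rho\I)\B_j=\B_{j+1}+\Bigl(1-\frac2M\Bigr)\B_j+\frac{(M-1)(|\cZ|-j+1)}{M^2}\B_{j-1}+\sum_{p=2}^j\mb E_p,
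\]
where $\mb E_p=\sum_{\bl\in\cZ^{\underline j}}\X_{l_p}\X_{l_1}\cdots\X_{l_j}$. In view of \eqref{eq:rec}, the lemma follows by induction once we show that $\E\|\mb E_p\|\to0$.

Color the indices, with color classes $\cZ_1,\dots,\cZ_j$. Then $\mb E_p$ is $j^j$ times an average of matrices $(\sum_{l\in\cZ_p}\X_l\Y\X_l)\Y'$. Here $\Y$ and $\Y'$ are the ordered products of the sums $\sum_{l\in\cZ_q}\X_l$ over $q<p$ and over $q>p$, respectively. Their norms have bounded moments. Expanding the two factors $\X_l$ gives
\[
\Bigl\|\sum_{l\in\cZ_p}\X_l\Y\X_l\Bigr\|\le\|\W\|\max_{l\in\cZ_p}|\uu_l^T\Y\uu_l|+\frac{(2\|\W\|+1)\|\Y\|}{M}.
\]
For a fixed matrix $\Y$, the variable $\uu^T\Y\uu-\tr\Y/M$ has mean zero and $L^4$-norm $O(\|\Y\|M^{-1/2})$. Our $\Y$ is independent of the vectors in $\cZ_p$. So the maximum above is at most $|\tr\Y|/M$ plus a variable of $L^4$-norm $O(M^{-1/4})$.

Finally, since $p\ge2$, we can write $\Y=(\sum_{l\in\cZ_1}\X_l)\Y''$ with $\Y''$ independent of the first factor. Given $\Y''$, the trace of $\Y$ is a sum of at most $M$ independent centered terms of variance $O(\|\Y''\|^2/M)$. Thus $\tr\Y$ is bounded in $L^2$. H\"older's inequality gives $\E\|\mb E_p\|=O(M^{-1/4})$.
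\end{proof}

Let $U_j$ be the Chebyshev polynomials of the second kind. Put $r_j(\lambda)=\rho^{j/2}U_j((\lambda-1-\rho)/(2\sqrt\rho))$ and $r_{-1}=0$. The recursion \eqref{eq:rec} shows that $p_j=r_j+r_{j-1}$ and $p_j(0)=(-\rho)^j$. The polynomial $q=\sum_{j\le K}(-1)^jp_j$ therefore equals $(-1)^Kr_K$, and
\[
q(0)=\frac{1-\rho^{K+1}}{1-\rho},\qquad|q|\le(K+1)\rho^{K/2}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt\rho)^2.
\]
With probability $1-o(1)$, all $\|\mb g_l\|^2/M$ are $1+o(1)$, and so the nonzero eigenvalues of $\W$ lie within $o(1)$ of $[\lambda_-,\lambda_+]$. The kernel of $\W$ is the range of $\bPi_{\cD\cup\cZ}$. By Lemma~\ref{lem:poly}, the choice of $K$, and the moment bounds above,
\begin{equation}
\E\Bigl(\Bigl\|\mb Q(\cZ)-\frac{\bPi_{\cD\cup\cZ}}{1-\rho_\cZ}\Bigr\|-\delta\Bigr)_+\longrightarrow0,
\label{eq:C2mean}
\end{equation}
uniformly over disjoint $\cD,\cZ$ with admissible union.

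\subsection{The norm bound}

We use the following case of \cite[Th.~2.5]{BLNH}. Let
\[
\Y=\sum_{k_1,\dots,k_q}h^{(1)}_{k_1}\cdots h^{(q)}_{k_q}\,\mb C_{k_1,\dots,k_q},
\]
where all the $h$'s are independent standard Gaussians and all index ranges and matrix dimensions are at most $N$. Regard the coefficients as a tensor with $q+2$ legs, two of which are the matrix legs. Each division of the legs into two nonempty classes flattens this tensor into a matrix. Let $\sigma$ be the largest spectral norm of a flattening that separates the two matrix legs, and $v$ the largest for one that does not. Then
\begin{equation}
\E\|\Y\|\le C_q\bigl(\sigma+(\log2N)^{(q+2)/2}v\bigr).
\label{eq:nck}
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $j\le K$. Suppose that $\Psi$ has at most $m^{2j+1}$ nonzero entries and that $\sum\Psi^2\le4m^r$ over every $r$-fiber, for $0\le r\le j$. Then $\E\|\mb H(\Psi)\|\le C_0\omega(\Psi)+o(1)$, uniformly in $\Psi$ and in admissible $\cD$, with $C_0$ depending only on $\eps$.
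\end{lemma}

\begin{proof}
By \eqref{eq:color}, at the cost of a factor $j^j$ we may assume that different positions use disjoint sets of indices. Restricting $\Psi$ does not increase any fiber sum. By Jensen's inequality, we may replace $\X_l$ first by $(\mb g_l\mb g_l^T-\I)/M$ and then by $(\mb g_l\mb g_l^T-\mb g_l'\mb g_l'^T)/M$, where $\mb g'_l$ is an independent copy. The latter equals $(\mb h_l\mb h_l'^T+\mb h_l'\mb h_l^T)/M$, where $\mb h_l,\mb h_l'=(\mb g_l\pm\mb g_l')/\sqrt2$ are independent. Expanding gives $2^j$ terms, each distributed as
\[
\Y=M^{-j}\sum_{\bl}\Psi(\bl)\,\mb h^{(1)}_{l_1}(\mb h^{(2)}_{l_1})^T\cdots\mb h^{(2j-1)}_{l_j}(\mb h^{(2j)}_{l_j})^T,
\]
with independent standard Gaussian vectors.

Arrange the $2j+2$ legs along a path: the row leg, the $2j$ Gaussian legs in order, and the column leg. Neighboring legs are joined by a link, on which they must carry the same index for the coefficient to be nonzero. The links alternate between $j+1$ coordinates of $\reals^M$ and the $j$ indices $l_p$.

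Suppose that a flattening separates the two ends of $a$ links of the first kind and of $b$ links of the second kind. It is block diagonal with respect to the indices on these links. Each block has squared Frobenius norm $M^{-2j}M^{j+1-a}\sum\Psi^2$, where the sum is over a $(j-b)$-fiber. Since $M\ge\eps m/2$, the squared spectral norm of the flattening is at most
\[
C(\eps)\,m^{1-a-b}\max_{(j-b)\text{-fibers}}m^{-(j-b)}\sum\Psi^2 .
\]
If $a+b=1$, this is at most $C(\eps)\omega(\Psi)^2$. If $a+b\ge2$, it is $O(1/m)$. A flattening that keeps the two matrix legs together has $a+b\ge2$. Hence $\sigma\le C(\eps)^{1/2}\omega(\Psi)+O(m^{-1/2})$ and $v=O(m^{-1/2})$. Only polynomially many indices occur, so $\log N=O(\log m)$, and \eqref{eq:nck} completes the proof.
\end{proof}

\subsection{Uniformity}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Let $\kappa=4K+5$. For fixed $\tau>0$, large $m$, and $d\ge m^\kappa\log n$, conditions (C1)--(C3) hold with probability at least $1-\exp(-d/m^\kappa)$.
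\end{proposition}

\begin{proof}
Call an array on $j$-tuples \emph{simple} if it satisfies the hypotheses of Lemma~\ref{lem:chaos} and is $m^{-j-1}$ times a sum of at most $m^{2j+1}$ signed indicators of single tuples. Consider the following functions of one matrix $\A$:
\begin{itemize}
\item the indicator that $\A$ is not good for $\cU$, whose mean is at most $2e^{-\eps^2m/128}$;
\item the variable in \eqref{eq:C2mean};
\item the norm $\|\mb H(\Psi)\|$, for an admissible $\cD$ and a simple $\Psi$.
\end{itemize}
All take values in $[0,m^{K+1}]$, and there are at most $\exp(m^{2K+2}\log n)$ of them. By Hoeffding's inequality, each average over $i$ exceeds its mean by more than $\tau/4$ with probability at most $\exp(-\tau^2d/(8m^{2K+2}))$. A union bound shows that none does so, with the stated probability. This gives (C1) and (C2).

For (C3) we use Maurey's sampling argument. Let $\Psi$ be tame. Choosing top singular vectors for each $i$, write $d^{-1}\sum_i\|\mb H^{(i)}(\Psi)\|=\langle\Theta,\Psi\rangle$. Here $|\Theta|\le1$ entrywise, and $\langle\Theta,\Psi'\rangle\le d^{-1}\sum_i\|\mb H^{(i)}(\Psi')\|$ for every array $\Psi'$.

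Take $m^{2j+1}$ independent samples. Each is the indicator of $\bl$, with the sign of $\Psi(\bl)$, with probability $|\Psi(\bl)|/m^j$, and is zero with the remaining probability. Let $\tilde\Psi$ be $m^{-j-1}$ times their sum. Then $\E\tilde\Psi=\Psi$, and both $\sum(\tilde\Psi-\Psi)^2$ and $\langle\Theta,\tilde\Psi-\Psi\rangle^2$ have mean at most $1/m$. For some outcome, both are at most $2/m$. This $\tilde\Psi$ is simple and has $\omega(\tilde\Psi)\le\omega(\Psi)+\sqrt{2/m}$. Hence
\[
\langle\Theta,\Psi\rangle\le\frac1d\sum_i\|\mb H^{(i)}(\tilde\Psi)\|+\sqrt{2/m}\le C_0\omega(\Psi)+\frac\tau4+o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}

Let $\mu$ be the limiting eigenvalue distribution of $\A_\cS\A_\cS^T$. This is the Marchenko--Pastur law, with an atom of mass $1-\rho$ at zero and a positive density on $(\lambda_-,\lambda_+)$. Its orthonormal polynomials are $\rho^{-j/2}p_j$. The spectral measure of a planted vector is confined to about $[\lambda_-,\lambda_+]$, whereas that of a null vector is close to $\mu$. The thresholds $\rho_t$ determine whether $t$ moments can reveal this difference.

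\subsection{The thresholds}

\begin{lemma}\label{lem:moment}
Consider the nonzero polynomials $\varphi$ of degree at most $t$ that are nonnegative on $[\lambda_-,\lambda_+]$. If $\rho>\rho_t$, all of them have $\int\varphi\,d\mu>0$. If $\rho<\rho_t$, one of them has $\int\varphi\,d\mu<0$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \cite[Th.~1.21.1]{Sz}, the cone of such polynomials is generated by
\begin{align*}
&(\lambda-\lambda_-)f^2\ \text{ and }\ (\lambda_+-\lambda)g^2,&&\deg f,\deg g<j,&&\text{if }t=2j-1,\\
&(\lambda-\lambda_-)(\lambda_+-\lambda)f^2\ \text{ and }\ g^2,&&\deg f<j,\ \deg g\le j,&&\text{if }t=2j.
\end{align*}
The terms with $g\ne0$ have positive integral. It remains to examine the quadratic form in $f$. In the orthonormal basis, multiplication by $\lambda$ is $(1+\rho)\I+\sqrt\rho\,\mb P-\mb e_1\mb e_1^T$, where $\mb P$ is the adjacency matrix of the one-sided infinite path.

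For $t=2j-1$, the form is the leading $j\times j$ block of $\sqrt\rho(2\I+\mb P)-\mb e_1\mb e_1^T$. Eliminating coordinates $2,\dots,j$, on which it is positive definite, leaves the Schur complement $\sqrt\rho\,(j+1)/j-1$. This has the sign of $\rho-\rho_t$.

For $t=2j$, the form is the leading $j\times j$ block of
\[
\rho(4\I-\mb P^2)+\sqrt\rho\,(\mb e_1\mb e_2^T+\mb e_2\mb e_1^T)-\mb e_1\mb e_1^T.
\]
The matrix $4\I-\mb P^2$ splits into two tridiagonal matrices with off-diagonal entries $-1$. One acts on the $a=\lceil j/2\rceil$ odd coordinates and has diagonal $3,2,2,\dots$. The other acts on the $b=\lfloor j/2\rfloor$ even coordinates and has diagonal $2,2,\dots$. The Schur complement is now
\[
\rho\Bigl(2+\frac1a\Bigr)-1-\frac b{b+1}.
\]
For either parity of $j$, this has the sign of $\rho-j/(j+2)=\rho-\rho_t$.
\end{proof}

\subsection{The test}

Let $\rho<\rho_t$. Use only $d_0=\lceil Cs^{t-1}(\log n)^{t+2}\rceil$ measurement vectors. Compute $\Phi$ as in \eqref{eq:Phi} for $j\le t$, with $\cD=\emptyset$, $\vv_i=\y^{(i)}/\|\y^{(i)}\|$, and the average taken over these $d_0$ indices. The test compares $Z=\max_{j\le t}\max_{\bl}m^j|\Phi(\bl)|$ with a small constant.

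Expand the polynomial from Lemma~\ref{lem:moment} as $\varphi=\sum_{j\le t}a_jp_j$, so that $a_0=\int\varphi\,d\mu<0$. Let $\W_i=\sum_{l\in\cS}\uu_l^{(i)}(\uu_l^{(i)})^T$. Under a planted law, $\vv_i$ lies in the range of $\W_i$. So $\vv_i^T\varphi(\W_i)\vv_i$ is at least the minimum of $\varphi$ over the nonzero eigenvalues of $\W_i$. The negative part of this minimum tends to zero in mean. This error and the errors in Lemma~\ref{lem:poly} do not depend on $\vv_i$. Markov's inequality therefore gives, with probability $1-o(1)$,
\[
\sum_{j=1}^ta_j\sum_{\bl\in\cS^{\underline j}}\Phi(\bl)\ge|a_0|/2 .
\]
Hence $Z\ge c_0$ for a constant $c_0>0$.

Under $P_0$, the summands in \eqref{eq:Phi} are independent, centered, and bounded by one. Let $\zeta^2=C'\log n/m$ with $C'$ a large constant. Except with probability $n^{-3t-4}$, the vectors $\vv_i,\uu^{(i)}_{l_1},\dots,\uu^{(i)}_{l_j}$ have pairwise inner products at most $\zeta$ in modulus. Expanding the product then bounds the summand by $2^j\zeta^{j+1}$. Truncating at this level changes its mean by $o(m^{-j})$, and with probability $1-o(1)$ changes no summand for any tuple. By Hoeffding's inequality, the truncated average exceeds $c_0m^{-j}/2$ in modulus with probability at most
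\[
2\exp\bigl(-c'd_0\,m^{1-j}(\log n)^{-j-1}\bigr)\le n^{-t-1},
\]
if $C$ is large. A union bound over the tuples proves part (b).

\subsection{The planted law}

Let $\rho>\rho_t$, and put $\mb m(\lambda)=(1,\lambda,\dots,\lambda^t)$. By Lemma~\ref{lem:moment} and separation, $\mb m_*=\int\mb m\,d\mu$ is an interior point of the convex cone generated by $\mb m((\lambda_-,\lambda_+))$. Thus
\[
\mb m_*=\sum_{b=1}^Bw_b\,\mb m(\lambda_b)
\]
for some $w_b>0$ and some $B\ge t+1$ distinct points $\lambda_b\in(\lambda_-,\lambda_+)$. The vectors $\mb m(\lambda_b)$ span $\reals^{t+1}$. By continuity, we can choose disjoint open intervals $J_b\ni\lambda_b$ in $(\lambda_-,\lambda_+)$, and $\eta>0$, with the following property. If $\mb z_b$ lies in the convex hull of $\mb m(J_b)$ for each $b$, and $\|\hat{\mb m}-\mb m_*\|\le\eta$, then the equation $\sum_b\hat w_b\mb z_b=\hat{\mb m}$ is solvable, and its solution nearest to $(w_b)$ has $\hat w_b\ge w_b/2$.

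Given $\cS$, we construct the measurements independently for each $i$, and drop this index. From now on $\W=\A_\cS\A_\cS^T$. Let $H_b$ be the spectral subspace of $\W$ for $J_b$, and let $H_0$ be the orthogonal complement of their sum. Draw an independent $\y'\sim\mathcal N(0,\I/m)$ and write
\[
\y'=\sum_{b=0}^B\sqrt{R_b}\,\bth_b
\]
with unit vectors $\bth_b\in H_b$. Put $\bar R_b=\dim H_b/m$. Given $\W$ and the $\bth_b$, the $mR_b$ are independent chi-squared variables with $m\bar R_b$ degrees of freedom. Define
\[
\mb z_b=(\bth_b^T\W^r\bth_b)_{r=0}^t,\qquad\hat{\mb m}=\sum_{b=0}^B\bar R_b\mb z_b .
\]

Let $G_1$ be the event that all $\bar R_b\ge c_1$ and $\|\hat{\mb m}-\mb m_*\|\le\eta$. It depends only on $\W$ and the $\bth_b$. Let $G_2$ be the event that all $|R_b-\bar R_b|\le c_2$. Here $c_1$, and then $c_2$, are small positive constants.

The event $G=G_1\cap G_2$ has probability at least $1-e^{-cm}$. Indeed, except with exponentially small probability, $\|\W\|\le9$ and the empirical eigenvalue distribution of $\W$ is within any fixed distance of $\mu$, by the Marchenko--Pastur theorem and Gaussian concentration \cite{GZ}. Given such a $\W$, the $R_b$ and the vector $\sum_bR_b\mb z_b=(\y'^T\W^r\y')_r$ concentrate exponentially around their means.

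On $G_1$, set $\Delta_0=-\bar R_0$ and $\Delta_b=\hat w_b-\bar R_b$ for $b\ge1$. Then $|\Delta_b|\le1$, since $\sum_b\hat w_b=1$, and
\begin{equation}
\sum_{b=0}^B\Delta_b\mb z_b=\mb 0.
\label{eq:match}
\end{equation}
On $G$, put $h_*=R_0/\bar R_0$ and $R^*=R+h_*\Delta$. If $c_2$ is small, then $0\le h_*\le2$, $R_0^*=0$, and $R_b^*>0$ for $b\ge1$. Define
\[
\y=\sum_{b\ge1}\sqrt{R_b^*}\,\bth_b\quad\text{on }G,\qquad\y=\y'\quad\text{otherwise.}
\]
On $G$, the vector $\y$ is nonzero and lies in the range of $\A_\cS$. Since $d\le s^t$, this defines a planted law $P_1$.

The construction is invariant under $(\A_\cS,\y)\mapsto(\mb U\A_\cS\mb O,\mb U\y)$ for orthogonal $\mb U$ and $\mb O$. By invariance under $\mb O$, on $G$ the signal $\A_\cS^\dagger\y$ almost surely has no zero entry. By \eqref{eq:match}, $\|\y\|=\|\y'\|$. Together with invariance under $\mb U$, this shows that $\y\sim\mathcal N(0,\I/m)$.

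\subsection{Polynomials of one measurement}

Write $\E_0$ and $\E_1$ for expectations under $P_0$ and $P_1$, given $\cS$, and let $\|f\|_0^2=\E_0f^2$.

\begin{lemma}\label{lem:inv}
Let $f(\A_\cS,\y)$ be a polynomial that is invariant under the above transformations, has degree at most $2j$ in $\A_\cS$, and satisfies $\E_0f=0$. If $j\le t$, then $\E_1f=0$. In general,
\[
(\E_1f)^2\le C(Cs)^{j/(t+1)}\|f\|_0^2,
\]
where $C$ does not depend on $j$.
\end{lemma}

\begin{proof}
By the first fundamental theorem for the orthogonal group \cite{Weyl}, $f$ is a polynomial in the quantities $\tr\W^r$ and $\y^T\W^r\y$, $r\ge0$. In each monomial, the exponents $r$ sum to at most $j$. Condition on $\W$ and the $\bth_b$, and suppose that $G_1$ holds. Then $f(\A_\cS,\y')=g(R)$ for a polynomial $g$, and on $G_2$ we have $f(\A_\cS,\y)=g(R+h_*\Delta)$.

Along the line $R+h\Delta$, the moments $\y^T\W^r\y$ with $r\le t$ are constant by \eqref{eq:match}, and the others are affine in $h$. So $h\mapsto g(R+h\Delta)$ has degree at most $k=\lfloor j/(t+1)\rfloor$. If $k=0$, then $f(\A_\cS,\y)=f(\A_\cS,\y')$ always, which proves the first claim.

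Let $k\ge1$, and let $\pi$ be the conditional density of $R$. Then
\[
\partial_b\log\pi(R)=\frac{m(\bar R_b-R_b)}{2R_b}-\frac1{R_b}.
\]
For $0\le h\le m^{-1/2}$ and $R\in G_2$, all coordinates along the segment from $R$ to $R+h\Delta$ are at least $c_1/2$. Consequently,
\[
\frac{\pi(R)}{\pi(R+h\Delta)}\le\exp\Bigl(C+C\sqrt m\sum_b|R_b-\bar R_b|\Bigr).
\]
The right-hand side has bounded expectation, by the chi-squared moment generating function. A change of variables and the Cauchy--Schwarz inequality give, conditionally,
\[
\E\bigl[|g(R+h\Delta)|1_{G_2}\bigr]\le(\E g(R)^2)^{1/2}\Bigl(\E\Bigl[\frac{\pi(R)}{\pi(R+h\Delta)}1_{G_2}\Bigr]\Bigr)^{1/2}\le C(\E g(R)^2)^{1/2}.
\]

Now interpolate at the nodes $h_q=q/(k\sqrt m)$, $q=0,\dots,k$. On $[0,2]$, the $q$th Lagrange polynomial is bounded by $(2k\sqrt m)^k/(q!(k-q)!)$. These bounds sum to at most $(4e\sqrt m)^k$. Removing the conditioning, we get $\E_1[|f|1_G]\le C(4e\sqrt m)^k\|f\|_0$. Off $G$ we have $\y=\y'$, and this contributes at most $\|f\|_0$.
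\end{proof}

Fix $\cT\subseteq\cS$ with $|\cT|=\nu$; the hypothesis of part (a) ensures that $\nu\le s$. Let $\chi$ be the sum of $(\E_1h)^2$ over the nonconstant Hermite basis polynomials $h$ in $(\A_\cT,\y)$, orthonormal under $P_0$, of degree at most $\nu$. We claim that
\begin{equation}
\chi\le C\nu^{t+1}/s^t.
\label{eq:chi}
\end{equation}

Group these polynomials by their degree in $\A_\cT$. The contribution of a group is the maximum of $(\E_1f)^2$ over $f$ in its span with $\|f\|_0=1$. Degree zero contributes nothing, since $\y$ has the same law under $P_0$ and $P_1$. Odd degrees contribute nothing, by invariance under $\mb O=-\I$.

For degree $2j\ge2$, let $\bar f$ be the average of $f$ over Haar-distributed $\mb U$ and $\mb O$. Then $\E_1f=\E_1\bar f$ and $\E_0\bar f=0$. For fixed $\y$, the polynomial $f$ corresponds to a symmetric tensor of order $2j$, on which $\mb O$ acts by the $2j$th tensor power of $\I\otimes\mb O$. This tensor involves only the columns in $\cT$. Since averaging over $\mb U$ is a contraction and averaging over $\mb O$ is an orthogonal projection,
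\[
\|\bar f\|_0^2\le\E_{\mb O}\,\E_0\bigl[f(\A_\cS,\y)f(\A_\cS\mb O,\y)\bigr]\le\E\|\mb O_{\cT,\cT}\|^{2j}\le(648\,\nu/s)^j.
\]
For the last inequality, $\|\mb O_{\cT,\cT}\|$ is at most twice the maximum of $|\mb p^T\mb O\mb q|$ over $81^\nu$ pairs from a $1/4$-net. Each of these variables has $2\nu$th moment at most $(2\nu/s)^\nu$. This proves the bound for $j=\nu$, and Jensen's inequality gives it for smaller $j$.

Lemma~\ref{lem:inv} now yields
\[
\chi\le C\sum_{j>t}\bigl(648\,\nu\,(Cs)^{1/(t+1)}/s\bigr)^j.
\]
If $\nu^{t+1}\le cs^t$ with $c$ small, the ratio of this series is at most $1/2$, and \eqref{eq:chi} follows.

\subsection{Completion of the proof}

Consider a nonconstant Hermite basis polynomial $h$ of degree at most $\nu$ in all the data. It is a product of one factor for each $i$. Let $\cT(h)$ be the set of column indices on which it depends.

Given $\cS$, its mean under $P_1$ is zero unless $\emptyset\ne\cT(h)\subseteq\cS$. In that case the mean factors over $i$ and, by symmetry, does not otherwise depend on $\cS$. The probability that $\cT\subseteq\cS$ is at most $(s/n)^{|\cT|}$. Therefore
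\[
\sum_h(\E_{P_1}h)^2\le\sum_{u=1}^\nu\binom nu\Bigl(\frac sn\Bigr)^{2u}\bigl((1+\chi)^d-1\bigr)\le\bigl(e^{s^2/n}-1\bigr)\bigl(e^{d\chi}-1\bigr).
\]
Since $n\ge s^2$ and $d\nu^{t+1}\le cs^t$, \eqref{eq:chi} bounds this by $Cd\nu^{t+1}/s^t$. Expanding $f$ in the Hermite basis and applying the Cauchy--Schwarz inequality proves part (a). \qed

\end{document}
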